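\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ve}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\unif}{\mathsf{unif}}
\newcommand{\RWZ}{\mathsf{R}_{WZ}}
\newcommand{\rng}[1]{\llbracket 1,#1\rrbracket}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\Exp}{\mathbb{E}}

\title{A Short Proof of Wyner-Ziv Coding\\ with Near-uniform Encoder Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vellambi, Kliewer and Bloch showed that, for finite-alphabet memoryless sources and bounded distortion, the Wyner-Ziv rate can be approached by a deterministic encoder whose output is nearly uniform in variational distance. We give a short proof: take any good Wyner-Ziv code, sort the source sequences by their messages, and cut the list into pieces of almost equal probability. The same authors also state a theorem on jointly near-uniform outputs for two encoders. We do not prove that statement. We show that its proof has a gap, and that the statement would imply sublinear Arthur-Merlin protocols for unique set disjointness at infinitely many input lengths. For two encoders we prove a weaker result, in which the outputs are near-uniform individually in variational distance and jointly in normalized divergence.
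\end{abstract}

\section{Introduction}
Channel codes are usually analyzed for uniform messages. It is therefore useful to know when a source encoder can supply a message that is close to uniform in variational distance, without a penalty in rate or distortion.

An optimal lossless code has an output that is nearly uniform in normalized divergence~\cite{Han}, but in general not in variational distance~\cite{Hayashi}. A short seed shared with the decoder removes this obstacle~\cite{CVBK}, and in point-to-point lossy compression no shared seed is needed~\cite{VBCK}. Vellambi, Kliewer and Bloch~\cite{VKB} took up the Wyner-Ziv (WZ) and distributed lossy compression problems. This note revisits both, for finite-alphabet memoryless sources and bounded distortion measures.

\noindent$\bullet$ \underline{\textit{Wyner-Ziv Problem:}} We reprove \cite[Theorem~1]{VKB}: near-uniform output is achievable at every rate $R\geq\RWZ(\Delta)$, with a deterministic encoder and no seed. Here the rate is an upper bound on the size of the message set. Below the source entropy, the size can also be prescribed exactly.

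\noindent$\bullet$ \underline{\textit{Distributed Lossy Compression Problem:}} At every point of the rate region, we make the two outputs near-uniform individually in variational distance and jointly in normalized divergence. This falls short of \cite[Theorem~3]{VKB}, which asserts joint near-uniformity in variational distance in the interior of the region, for sources with a non-trivial G\'acs-K\"orner common part. That assertion is false if the message sets must have exactly the nominal sizes. If the sizes are only bounded above, we neither prove nor refute it, but we show that the decoding step of its proof fails.

The WZ proof in~\cite{VKB} builds a random resolvability code, inverts it with a likelihood encoder (see~\cite{SCP}), bounds the randomness that this encoder consumes, and extracts that randomness from further source symbols. Our proof needs none of these steps. It uses the ordinary WZ theorem~\cite{WZ}, which says nothing about uniformity, the weak law of large numbers, and one elementary lemma. The lemma compares two partitions of the unit interval. This device is borrowed from the interval algorithms of Han and Hoshi for random number generation~\cite{HanHoshi} and homophonic coding~\cite{HoshiHan}, and a version of it appears in \cite[Lemma~4]{VKB}. Grouping source sequences into bins of nearly equal probability is also the standard way to extract intrinsic randomness~\cite{VV}. Our observation is that, if the sequences are first sorted by an existing encoder, the extracted random number can itself be the message.

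Sections~\ref{sec-not} and~\ref{sec-def} fix the notation and the problems. Section~\ref{sec-main} contains the results, and Section~\ref{sec-req} proves the two lemmas they use. The WZ proof consists of Section~\ref{sec-wz} and Lemma~\ref{lem-cut} alone.

\section{Notation}\label{sec-not}
Alphabets are finite and logarithms are to base two. We write $\rng{M}=\{1,\ldots,M\}$, and $\unif(\mathcal S)$ for the uniform probability mass function (pmf) on $\mathcal S$. The pmf of a random variable $Z$ is $Q_Z$. The pairs $(X_i,Y_i)$ are i.i.d.\ with pmf $Q_{XY}$, and $X^n=(X_1,\ldots,X_n)$. Relative entropy is $D_{KL}$, binary entropy is $\mathsf h$, and Hamming distance is $d_H$. The variational distance is
\begin{equation}
\V(p,q)\triangleq\sum_z|p(z)-q(z)|.
\end{equation}
Thus $p$ and $q$ differ by at most $\V(p,q)/2$ on any event, and $\V(Q_Z,Q_{Z'})\leq2\Pr[Z\neq Z']$ for jointly distributed $Z,Z'$.

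\section{Problem Definition}\label{sec-def}
\begin{definition}\label{def-wz}
Fix a distortion measure $d:\X\times\hat\X\to[0,d_{\max}]$ and a level $\Delta$. A WZ code of length $n$ with $M$ messages is a pair of functions $f:\X^n\to\rng M$ and $g:\rng M\times\Y^n\to\hat\X^n$. Its distortion is $\frac1n\sum_i\Exp d(X_i,\hat X_i)$, where $\hat X^n=g(f(X^n),Y^n)$. A rate $R$ is \emph{achievable with near-uniform encoder output} if, for each $\ve>0$, some code has distortion at most $\Delta+\ve$ and satisfies
\begin{equation}\label{eq-def}
M\leq2^{n(R+\ve)},\qquad \V\big(Q_{f(X^n)},\unif(\rng M)\big)\leq\ve.
\end{equation}
\end{definition}

The definitions in~\cite{VKB} are written with message sets of size exactly $2^{n(R+\ve)}$. This cannot be required at all rates. If $R\geq1+\log|\X|$, at least half of those messages are never sent, so the distance in \eqref{eq-def} is at least $1$ for every $n$. More generally, if $R+\ve>H(X)$, the typical sequences reach a vanishing fraction of the messages, and the distance tends to $2$. The proof in~\cite{VKB} itself produces codes of rate close to $\RWZ(\Delta)$ whatever $R$ is, in agreement with \eqref{eq-def}. Theorem~\ref{thm-wz} also gives the exact size whenever $R+\ve<H(X)$.

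Recall that $\RWZ(\Delta)$ is the minimum of $I(X;W|Y)$ over Markov chains $W-X-Y$ for which some function $\hat x$ satisfies $\Exp d(X,\hat x(W,Y))\leq\Delta$. We assume that such a chain exists, since otherwise there is nothing to prove. Then $W=X$ is admissible, so $\RWZ(\Delta)\leq H(X)$. The WZ theorem~\cite{WZ} states that, for every $\delta>0$ and all large $k$, there is a code of length $k$ with at most $2^{k(\RWZ(\Delta)+\delta)}$ messages and distortion at most $\Delta+\delta$.

\begin{definition}\label{def-dist}
Fix a bounded distortion measure for each source, and levels $\Delta_x,\Delta_y$. A distributed code of length $n$ has encoders $f_X:\X^n\to\rng{M_x}$ and $f_Y:\Y^n\to\rng{M_y}$, and a decoder that reconstructs both sources from the outputs $S=f_X(X^n)$ and $T=f_Y(Y^n)$. The \emph{rate region} $\mathcal R$ is the set of pairs $(R_x,R_y)$ such that, for each $\ve>0$, some code has
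\begin{equation}\label{eq-dist}
M_x\leq2^{n(R_x+\ve)},\qquad M_y\leq2^{n(R_y+\ve)},\qquad\text{distortions at most }\Delta_x+\ve,\ \Delta_y+\ve.
\end{equation}
The pair is \emph{achievable with jointly near-uniform outputs} if the code can also be made to satisfy
\begin{equation}\label{eq-joint}
\V\big(Q_{S,T},\unif(\rng{M_x}\times\rng{M_y})\big)\leq\ve.
\end{equation}
\end{definition}

The region $\mathcal R$ is closed. By concatenation, its points admit codes satisfying \eqref{eq-dist} at all large lengths.

\section{Main Results}\label{sec-main}
\subsection{Near-uniform Wyner-Ziv Coding}\label{sec-wz}
\begin{theorem}\label{thm-wz}
Every rate $R\geq\RWZ(\Delta)$ is achievable with near-uniform encoder output. For each $\ve>0$, the required codes exist for all large $n$. If $R+\ve<H(X)$, they can be chosen with $M=\lfloor2^{n(R+\ve)}\rfloor$.
\end{theorem}
\begin{IEEEproof}
If $H(X)=0$, the output of any encoder is a constant that can be built into the decoder, so $M=1$ suffices. Assume $H(X)>0$, and fix $\alpha\in(0,1)$ with $\alpha d_{\max}\leq\ve/3$. The number $(1-\alpha)\RWZ(\Delta)$ is smaller than both $H(X)$ and $R+\ve$. We can therefore choose $r\leq R+\ve$ and $\delta\in(0,\ve/3]$ such that
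\begin{equation}\label{eq-room}
(1-\alpha)\big(\RWZ(\Delta)+\delta\big)<r<H(X),
\end{equation}
taking $r=R+\ve$ if $R+\ve<H(X)$. Let $M=\lfloor2^{nr}\rfloor$.

Apply the WZ theorem to the first $\lceil(1-\alpha)n\rceil$ symbols, and reconstruct the others arbitrarily. This gives a code $(f,g)$ of length $n$ with distortion at most $\Delta+2\ve/3$. By the left inequality in \eqref{eq-room}, its number of messages $K$ satisfies $K/M\to0$.

Now apply Lemma~\ref{lem-cut} of Section~\ref{sec-req} to $Z=X^n$ and $f$, with $\tau=2^{-n(r+H(X))/2}$. By the right inequality in \eqref{eq-room} and the weak law of large numbers,
\begin{equation}
\eta=\Pr\Big[-\tfrac1n\log Q_{X^n}(X^n)<\tfrac{r+H(X)}2\Big]+M\tau\longrightarrow0.
\end{equation}
With the maps $\phi,\psi$ of the lemma, send $m=\phi(X^n)$ and reconstruct $g(\psi(m),Y^n)$. The message is within $2\eta$ of uniform. The reconstruction differs from that of $(f,g)$ with probability at most $\eta+K/M$, so the distortion is at most
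\begin{equation}
\Delta+2\ve/3+d_{\max}(\eta+K/M).
\end{equation}
For all large $n$, this code meets the requirements of Definition~\ref{def-wz}.
\end{IEEEproof}

The proof needs $M$ to be much larger than the old message set and much smaller than the typical set. Lossless coding of the entire block leaves no such room, so there is no conflict with~\cite{Hayashi}.

\subsection{Near-uniform Distributed Lossy Source Coding}
We first record what the same construction gives for two encoders. No common part is needed.

\begin{theorem}\label{thm-dist}
For every $(R_x,R_y)\in\mathcal R$ and $\ve>0$, there is a code satisfying \eqref{eq-dist} and
\begin{gather}
\V\big(Q_S,\unif(\rng{M_x})\big)\leq\ve,\qquad\V\big(Q_T,\unif(\rng{M_y})\big)\leq\ve,\label{eq-marg}\\
D_{KL}\big(Q_{S,T}\,\|\,\unif(\rng{M_x}\times\rng{M_y})\big)\leq n\ve.\label{eq-kl}
\end{gather}
\end{theorem}
\begin{IEEEproof}
Among the points of $\mathcal R$ that are coordinatewise at most $(R_x,R_y)$, let $(r_x,r_y)$ have the least sum. Consider any sequence of codes that satisfy \eqref{eq-dist} at $(r_x,r_y)$ with tolerances tending to zero. By the Slepian-Wolf theorem~\cite{SW}, i.i.d.\ copies of $(S,T)$ can be encoded separately, at any rates above $H(S|T)$ and $H(T)$, with vanishing block error probability. Hence every limit point of $\frac1n(H(S|T),H(T))$ lies in $\mathcal R$. Such a point is also at most $(r_x,r_y)$, so minimality gives
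\begin{equation}\label{eq-ent}
\tfrac1nH(S|T)\to r_x,\qquad\tfrac1nH(T)\to r_y.
\end{equation}

In particular, $r_x\leq H(X)$ and $r_y\leq H(Y)$. We may thus run the proof of Theorem~\ref{thm-wz} at both encoders, with a common $\alpha$ and with $r_x$ or $r_y$ in place of both $R$ and $\RWZ(\Delta)$. The receiver recovers both old messages with probability tending to one. This yields codes satisfying \eqref{eq-dist} at $(r_x,r_y)$, and also \eqref{eq-marg}, with tolerances tending to zero. Since \eqref{eq-ent} applies to these codes too, the divergence in \eqref{eq-kl}, which equals $\log(M_xM_y)-H(S,T)$, is eventually at most $n\ve$.
\end{IEEEproof}

Theorem~3 of~\cite{VKB} asserts the stronger property \eqref{eq-joint} in the interior of $\mathcal R$, provided that the sources have a non-constant common part $U$. With exact message-set sizes, the counting argument of Section~\ref{sec-def} refutes this at large rates. We now explain why the proof does not establish it under Definition~\ref{def-dist} either.

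That proof rests on \cite[Theorem~2]{VKB}, whose code uses $X$-codewords $X^n(I,J,K)$ drawn conditionally on a $U$-codeword $U^n(I)$. The receiver gets $I$ and $J$, and must find $K$ from the $Y$-sequence. The rate $R_x'$ of $K$ is chosen above $I(X;Y|U)$, so that $J$ is nearly independent of $I$ and the $Y$-sequence \cite[(29), (37)--(44)]{VKB}. Decoding is then justified by $R_x'<I(X;Y)$. However, all competing codewords are drawn conditionally on the correct $U$-codeword, so the packing argument requires $R_x'<I(X;Y|U)$.

A better decoder cannot close this gap. Consider the source
\begin{equation}\label{eq-src}
X=(U,A),\qquad Y=(U,B),\qquad B=A\oplus E,
\end{equation}
where $U,A,E$ are independent bits, $U$ is not constant, $A$ is uniform, and $\Pr[E=1]=1/10$. By Pinsker's inequality, the estimate \cite[(39)--(44)]{VKB} says that, under the law induced by the codebook, $B^n$ is nearly uniform and independent of $(I,J)$. The $Y$-sequence is a function of $(I,B^n)$. Lemma~\ref{lem-useless} of Section~\ref{sec-req}, with $G=(I,J)$, shows that a receiver given $I$, $J$ and the whole $Y$-sequence still errs on each $A_i$ with probability at least $1/10-o(1)$.

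Finally, any repair would have a consequence in communication complexity. In \emph{unique disjointness}, two parties hold sets $s,t\subseteq\rng k$ with $|s\cap t|\leq1$. A \emph{rectangle} is a set of input pairs of the form $\mathcal A\times\mathcal B$. An \emph{Arthur-Merlin protocol} of cost $c$ is a random union of at most $2^c$ rectangles that contains each disjoint pair with probability at least $2/3$, and each pair with $|s\cap t|=1$ with probability at most $1/3$ (see~\cite{GPW}). We know of no sublinear protocol and no linear lower bound for this problem. Even for inner product, the best lower bound we know of is the recent $\Omega(\sqrt k)$ bound of Kominers and Thaler, reported in \cite[Section~1.1]{Wun}.

\begin{proposition}\label{prop-am}
Suppose that for every source of the form \eqref{eq-src}, with Hamming distortions and $\Delta_x=\Delta_y=0$, some rate pair is achievable with jointly near-uniform outputs. Then, for every $\delta>0$ and infinitely many $k$, unique disjointness has an Arthur-Merlin protocol of cost $\delta k$.
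\end{proposition}
\begin{IEEEproof}
Fix $\gamma\in(0,1/4)$, and let $\ve=\Pr[U=1]=\gamma/1100$. Take a code with distortions at most $\ve$ that satisfies \eqref{eq-joint}. Its length $n$ can be made arbitrarily large, by concatenating $\ell$ copies of a code with tolerance $\ve/\ell$. Put $N=M_xM_y$. For a source block $z=(u,a,b)$, let $m(z)$ be its pair of messages. Define $F(z)$ to be the total probability of the blocks $z'=(u',a\oplus e,b\oplus e')$ for which $m(z')=m(z)$ and each of $u',e,e'$ has weight at most $2\gamma n$.

We first show that the random source block $Z$ satisfies
\begin{equation}\label{eq-flat}
\Pr\big[\tfrac14\leq NF(Z)\leq2\big]\geq0.99.
\end{equation}
Call $z$ good if $u$ has weight at most $\gamma n$, and $a$ and $b$ are each within distance $\gamma n$ of their reconstructions. By Markov's inequality, $Z$ is good except with probability $3\ve/\gamma$, and $\Pr[Z\text{ is good}\mid m(Z)]\geq1/2$ except with probability $6\ve/\gamma$. By \eqref{eq-joint}, $1/2\leq NQ_{S,T}(m(Z))\leq2$ except with probability $2\ve$. Now $F(z)\leq Q_{S,T}(m(z))$, and for good $z$ the sum $F(z)$ includes every good block with the same messages. This proves \eqref{eq-flat}.

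The pmf of $(A^n,B^n)$ is $q(a,b)=0.45^n\,9^{-d_H(a,b)}$. For fixed $u,u',e,e'$, the condition $m(z')=m(z)$ defines a rectangle of pairs $(a,b)$. The ratio $q(a\oplus e,b\oplus e')/q(a,b)$ depends only on the bits of $a$ and $b$ in the at most $4\gamma n$ positions where $e\neq e'$. Splitting each rectangle according to these bits, we obtain, for each $u$,
\begin{equation}\label{eq-rect}
\frac{F(u,a,b)}{q(a,b)}=\sum_jw_j\,\mathbf 1\{(a,b)\in\mathcal P_j\},
\end{equation}
with weights $w_j\geq0$ and at most $2^{(3\mathsf h(2\gamma)+8\gamma)n}$ rectangles $\mathcal P_j$.

Let $k=\lfloor n/100\rfloor$, and view $s,t$ as bit strings. Replace $s_i$ by $(s_i,1-s_i,0)$ and $t_i$ by $(t_i,0,1-t_i)$, which gives two strings at distance $2k-2|s\cap t|$. Draw $\Lambda\sim\mathrm{Bin}(n,1/10)$. With probability $1-o(1)$ we have $2k\leq\Lambda\leq n-k$; otherwise the protocol uses the empty union. Pad the strings to length $n$ with fixed suffixes that differ in $\Lambda-2k$ positions. Apply the same uniformly random coordinate permutation to both, and add the same uniformly random string to both. Given $\Lambda$, the result $(a,b)$ is uniform among pairs at distance $\Lambda-2|s\cap t|$. The binomial pmf is unimodal with maximum $o(1)$, so shifting it by two changes it by $o(1)$ in variational distance. Hence the law of $(a,b)$ is within $o(1)$ of $q$ whenever $|s\cap t|\leq1$. Draw $u\sim Q_{U^n}$ independently. For large $n$, \eqref{eq-flat} gives $1/4\leq NF(u,a,b)\leq2$ with probability at least $0.98$.

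We finish by subsampling, in the spirit of Goldwasser and Sipser~\cite{GS}. Keep each $\mathcal P_j$ independently with probability $1-\exp(-\theta w_j)$, where $\theta=8N\cdot0.45^n\,9^{-\Lambda}$. By \eqref{eq-rect}, the kept rectangles cover $(a,b)$ with probability
\begin{equation}
1-\exp\big(-8NF(u,a,b)\,81^{-|s\cap t|}\big).
\end{equation}
Overall, a disjoint pair is covered with probability at least $0.98(1-\exp(-2))>2/3$, and a pair with $|s\cap t|=1$ with probability at most $0.02+16/81<1/3$. Once the random choices are fixed, $a$ depends only on $s$ and $b$ only on $t$, so each $\mathcal P_j$ pulls back to a rectangle. The cost is $(3\mathsf h(2\gamma)+8\gamma)n$, which is at most $\delta k$ for small $\gamma$ and large $n$.
\end{IEEEproof}

\section{Required Results}\label{sec-req}
\begin{lemma}[Sort and cut]\label{lem-cut}
Let $Z$ have pmf $p$ on a finite set $\Z$, and let $f:\Z\to\rng K$. Given $M\in\mathbb N$ and $\tau>0$, put $\eta=\Pr[p(Z)>\tau]+M\tau$. There are maps $\phi:\Z\to\rng M$ and $\psi:\rng M\to\rng K$ such that
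\begin{equation}
\V\big(Q_{\phi(Z)},\unif(\rng M)\big)\leq2\eta,\qquad\Pr\big[\psi(\phi(Z))\neq f(Z)\big]\leq\eta+\frac KM.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We may ignore points of probability zero. Partition $[0,1)$ into half-open intervals $I_z$ of length $p(z)$, placed from left to right in nondecreasing order of $f(z)$. Also partition it into the cells $C_m=[\frac{m-1}M,\frac mM)$, $m\in\rng M$. Let $\phi(z)$ be the index of the cell containing the left endpoint of $I_z$. Let $\psi(m)=f(z)$, where $I_z$ is the interval containing the left endpoint of $C_m$.

Pick a uniform point of $[0,1)$, and let $I_Z$ and $C_L$ be the interval and the cell containing it. Then $Z\sim p$, and $L$ is exactly uniform.
\begin{itemize}
\item We have $\phi(Z)=L$ unless a cell boundary lies in the interior of $I_Z$. Fewer than $M$ intervals have such a boundary, and those of length at most $\tau$ have total length at most $M\tau$. So $\Pr[\phi(Z)\neq L]\leq\eta$.
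\item We have $\psi(L)=f(Z)$ unless the value of $f$ changes inside $C_L$. Because the intervals are sorted, it changes fewer than $K$ times along $[0,1)$. So $\Pr[\psi(L)\neq f(Z)]\leq K/M$.
\end{itemize}
The first bound gives the first claim, and the two together give the second.
\end{IEEEproof}

\begin{lemma}\label{lem-useless}
Let $G$ and $A^n\in\{0,1\}^n$ have any joint pmf, and let $B^n=A^n\oplus E^n$, where the $E_i$ are i.i.d.\ Bernoulli$(\rho)$, independent of $(G,A^n)$, and $\rho<1/2$. If $\V\big(Q_{G,B^n},Q_G\times\unif(\{0,1\}^n)\big)\leq\eta$, then every estimate of $A_i$ from $(G,B^n)$ errs with probability at least $\rho-\eta/(2-4\rho)$.
\end{lemma}
\begin{IEEEproof}
Let $W=(G,(B_j)_{j\neq i})$, and let $\sigma(W)$ be the sign of $\Exp[(-1)^{A_i}|W]$. Then
\begin{equation}
\beta\triangleq\V\big(Q_{W,A_i},Q_W\times\unif(\{0,1\})\big)=\Exp\big[\sigma(W)(-1)^{A_i}\big].
\end{equation}
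Since $E_i$ is independent of $(W,A_i)$, we have $\Exp[\sigma(W)(-1)^{B_i}]=(1-2\rho)\beta$. This expectation vanishes under $Q_G\times\unif(\{0,1\}^n)$, so $\beta\leq\eta/(1-2\rho)$. The law of $(W,A_i,B_i)$ is within $\beta$ of one in which $A_i$ is uniform and $W,A_i,E_i$ are independent. Under that law every estimate errs with probability at least $\rho$. Under the true law it therefore errs with probability at least $\rho-\beta/2$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Han}
T.~S. Han, ``Folklore in source coding: Information-spectrum approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~2, pp.~747--753, 2005.

\bibitem{Hayashi}
M.~Hayashi, ``Second-order asymptotics in fixed-length source coding and intrinsic randomness,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~10, pp.~4619--4637, 2008.

\bibitem{CVBK}
R.~A. Chou, B.~N. Vellambi, M.~R. Bloch, and J.~Kliewer, ``Coding schemes for achieving strong secrecy at negligible cost,'' arXiv:1508.07920.

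\bibitem{VBCK}
B.~N. Vellambi, M.~Bloch, R.~Chou, and J.~Kliewer, ``Lossless and lossy source compression with near-uniform output: Is common randomness always required?'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015, pp.~2171--2175.

\bibitem{VKB}
B.~N. Vellambi, J.~Kliewer, and M.~R. Bloch, ``Lossy compression with near-uniform encoder outputs,'' arXiv:1602.06902, 2016.

\bibitem{SCP}
E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' arXiv:1408.4522.

\bibitem{WZ}
A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~1, pp.~1--10, 1976.

\bibitem{HanHoshi}
T.~S. Han and M.~Hoshi, ``Interval algorithm for random number generation,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~2, pp.~599--611, 1997.

\bibitem{HoshiHan}
M.~Hoshi and T.~S. Han, ``Interval algorithm for homophonic coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~3, pp.~1021--1031, 2001.

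\bibitem{VV}
S.~Vembu and S.~Verd\'u, ``Generating random bits from an arbitrary source: Fundamental limits,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~5, pp.~1322--1332, 1995.

\bibitem{SW}
D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, pp.~471--480, 1973.

\bibitem{GPW}
M.~G\"o\"os, T.~Pitassi, and T.~Watson, ``Zero-information protocols and unambiguity in Arthur-Merlin communication,'' ECCC Report TR14-078, 2014.

\bibitem{Wun}
H.~Wunderlich, ``Inner product is hard for randomized PP protocols,'' arXiv:2612.35214, 2026.

\bibitem{GS}
S.~Goldwasser and M.~Sipser, ``Private coins versus public coins in interactive proof systems,'' in \emph{Proc. 18th ACM Symp. Theory of Computing}, 1986, pp.~59--68.
\end{thebibliography}
\end{document}
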